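\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Prediction Horizon of Low-Rank Instantaneous Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

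\begin{abstract}
Low-rank models of the interday-by-intraday volatility matrix have been used to forecast volatility without specifying its dynamics. The existing guarantees require every factor to be visible before the forecast is made, and low rank does not imply this. We ask how far ahead low rank alone can predict. Consider $D$ days of $n$ intraday times, forecast $h$ times at once. Suppose that the conditional expected volatility has rank-$r$ approximation errors $\eps_0\ge\eps_1\ge\cdots$ and is observed with martingale noise of size $\sigma\le\eps_0$. We prove that, up to universal constants, the minimax mean squared error of the rolling forecasts is
\[
\frac1N\sum_{t=1}^{N}\min_{0\le r<t}\Big(\eps_r^2+\frac{\sigma^2r}{t}\Big),\qquad N=\min\Big(D,\frac nh\Big).
\]
No eigengap, incoherence, smoothness, stationarity, or rank condition on an observed block is imposed. The rate is attained by an explicit procedure that chooses a ridge penalty from one row leverage and one column leverage. Its basic version has no tuning parameter and satisfies an error bound on every data matrix.
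\end{abstract}

\section{Introduction}

Intraday risk management and trade execution depend on volatility forecasts that are updated while the market is open. High-frequency prices allow the instantaneous volatility to be measured despite microstructure noise \citep{FW}, and the measured curves have a pronounced common shape across days \citep{AB,ASTZ}. Parametric forecasts, such as that of \citet{ES}, combine this shape with a model for the dynamics. \citet{CK} proposed to dispense with the dynamics. They arrange the volatility in a matrix with days as rows and intraday times as columns, and model it as a low-rank matrix $A$ plus noise. Their Structural Intraday-volatility Prediction (SIP) procedure completes the current row through the identity $A_{22}=A_{21}A_{11}^{\dagger}A_{12}$, where $A_{11}$ contains the previous days up to the current time of day.

This identity uses more than low rank. The block $A_{11}$ has to carry all the factors, and a stable estimate needs it to be well conditioned. Conditions of this type are standard in structured matrix completion \citep{CCZ,BN}. They also underlie the instance-optimal theory of \citet[condition (4.1)]{YW}. For volatility they are restrictive, since a factor tied to an afternoon announcement or to the close may be absent in the morning. On the other hand, a matrix of rank $r$ can bring in a new factor at no more than $r$ times of day. Low rank should therefore have some predictive content of its own, which depends on the horizon. It is not evident how much, because this count breaks down under an arbitrarily small perturbation of the matrix.

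The closest results that avoid such conditions come from online learning, where each entry is revealed as soon as it has been predicted. \citet{HKS} gave an efficient algorithm for arbitrary entries arriving in an arbitrary order; see also \citet{HPT}. For a bounded rank-$r$ comparator on a full $D\times n$ array, their theorem gives an average excess loss of order $\{r\log(D+n)/\min(D,n)\}^{1/2}$. For noiseless data, \citet{AHKKV} characterized the optimal cumulative loss over a general class by a combinatorial dimension, and \citet{DMM} bounded this dimension by an entropy integral. The associated learners need not be efficient. These results do not determine the effect of the horizon, or its interaction with noise and approximation error.

This paper determines the minimax error of rolling forecasts, up to universal constants, for every horizon, every sequence of low-rank approximation errors, and every noise level up to the size of the signal. For bounded matrices of exact rank $r$, consistent prediction is possible if and only if $r(h/n+1/D)\to0$. Thus low rank alone predicts $o(n/r)$ steps ahead and no further. When $h=1$, the rate is, up to a logarithm, the square of the one quoted above. It is attained by a ridge version of SIP, which we call Balanced SIP (B-SIP). The main idea is to attach a scale to the current day and another to the target columns, and to use the larger of the two as the penalty. Each squared forecast error is then at most twice the increase of one of these scales, so the errors telescope across the matrix.

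Section \ref{sec:setup} describes the model and the B-SIP procedure. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:examples} works out examples. Section \ref{sec:conclusion} concludes. The proofs are collected in Appendix \ref{sec:appendix}.

\section{Model Setup and Estimation Procedure}\label{sec:setup}

For a matrix $M$, we write $\|M\|$, $\|M\|_F$, and $\|M\|_{\max}$ for the operator, Frobenius, and entrywise maximum norms, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values. If $M=(m_{i,j})$ is $D\times n$, let
\[
\|M\|_{\rm rc}^2=\max\Big\{\max_{i}\frac1n\sum_{j}m_{i,j}^2,\ \max_j\frac1D\sum_i m_{i,j}^2\Big\}\le\|M\|_{\max}^2
\]
be the largest mean square of a row or a column. The letter $C$ denotes a universal constant that may change from line to line. Empty sums, and matrix products over an empty index, are zero.

\subsection{A Model Setup}

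On day $i\le D$, the log price follows
\[
dp_{i,t}=\mu_{i,t}\,dt+\sqrt{c_i(t)}\,dW_{i,t}+dJ_{i,t},\qquad t\in[0,1],
\]
with a Brownian motion $W$ and a jump process $J$, and it is observed with microstructure noise. Let $\Sigma=(c_i(j/n))_{D\times n}$. Let $\hS$ be a matrix of estimates of these entries, each computed from prices up to its own time.

We divide the day into $K=n/h$ windows of $h$ consecutive columns, where $K$ is an integer, and put
\[
N=\min(D,K).
\]
Let $y_{i,b}\in\mathbb R^h$ contain the entries of $\hS$ in window $b$ of day $i$. The information at the end of this window is $\cF_{i,b}$, with $\cF_{i+1,0}=\cF_{i,K}$. We write
\begin{equation}\label{eq:model}
y_{i,b}=a_{i,b}+e_{i,b},\qquad a_{i,b}=\EE[y_{i,b}\mid\cF_{i,b-1}],\qquad\text{that is,}\quad \hS=A+E.
\end{equation}
A \emph{rolling forecast} $\tS$ assigns to each $(i,b)$ a vector $\ty_{i,b}$ computed from the data observed before that window. As in \citet{CK}, the target is the conditional expectation. The risk is
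\[
\mathcal R(\tS)=\frac1{Dn}\,\EE\|\tS-A\|_F^2 .
\]

For a sequence $\eps_0\ge\eps_1\ge\cdots\ge0$ with $\eps_0>0$, define
\[
\cA(\eps)=\Big\{A\in\mathbb R^{D\times n}:\ \min_{\operatorname{rank}(F)\le r}\|A-F\|_{\rm rc}\le\eps_r\ \text{ for all }r\ge0\Big\}.
\]
This class is invariant under permutations of the rows and of the columns. It expresses approximate low rank and says nothing about continuity or dependence over time.

\subsection{Balanced Structural Intraday-volatility Prediction}

For matrices $X$ and $Z$ with the same number of rows, and $\lambda>0$, define
\begin{gather*}
B_\lambda(Z\mid X)=Z^\top(XX^\top+\lambda I)^{-1}Z,\qquad \ell_\lambda(Z\mid X)=\tr B_\lambda(Z\mid X),\\
\kappa(Z\mid X)=\inf\{\lambda>0:\ell_\lambda(Z\mid X)\le1\}.
\end{gather*}
Here $\ell_\lambda$ is the ridge leverage of $Z$ with respect to $X$. The \emph{scale} $\kappa$ is the smallest penalty that brings this leverage down to one.

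To forecast window $b$ of day $i$, partition the upper-left $i\times bh$ corner of $\hS$ as
\begin{equation}\label{eq:corner}
\begin{pmatrix}X&Z\\ x^\top&y^\top\end{pmatrix},\qquad y=y_{i,b}.
\end{equation}
Only $y$ is unobserved. The ridge version of the SIP identity is
\[
f_\lambda(X,Z,x)=Z^\top X(X^\top X+\lambda I)^{-1}x .
\]
It extends continuously to $f_0=(x^\top X^\dagger Z)^\top$. Given a threshold $\lambda_0\ge0$, the B-SIP forecast is computed in three steps.

\begin{enumerate}
\item Compute the scale of the current day, the scale of the target window, and their maximum:
\[
\alpha_{i,b}=\kappa(x\mid X^\top),\qquad \beta_{i,b}=\kappa(Z\mid X),\qquad \lambda_{i,b}=\max(\alpha_{i,b},\beta_{i,b}).
\]
\item If $\lambda_{i,b}\ge\lambda_0$, set $\ty_{i,b}=f_{\lambda_{i,b}}(X,Z,x)$.
\item If $\lambda_{i,b}<\lambda_0$, let $H_i$ consist of the first $i-1$ complete rows of $\hS$. Let $P_i$ be the orthogonal projection onto the left singular vectors of $H_i$ whose singular values exceed $\sqrt{\lambda_0}$. Set $\ty_{i,b}=f_{\lambda_0}(P_iX,P_iZ,x)$.
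\end{enumerate}

\begin{remark}
A forecast requires at most three singular value decompositions and the solution of two monotone scalar equations. No rank has to be supplied. When $\lambda_0=0$, Step 3 never occurs, and the procedure has no tuning parameter.
\end{remark}

\begin{remark}
The vector $f_\lambda$ can be read as a regression of the current day on previous days, or of the target columns on earlier columns \citep{SDSY}. Step 1 keeps the leverage of both regressions at most one. The definitions of $\alpha_{i,b}$ and $\beta_{i,b}$ also make sense for $b=K+1$ and for $i=D+1$, respectively. They then give the scales of complete rows and of complete column windows.
\end{remark}

\section{Minimax Properties}\label{sec:theory}

All bounds in this section hold for finite $D$, $n$, and $h$. The stochastic ones use the following conditions.

\begin{assum}\label{as:main}~
\begin{itemize}
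\item[(i)] The matrix $A$ in \eqref{eq:model} belongs to $\cA(\eps)$ almost surely.
\item[(ii)] For some $\sigma\in[0,\eps_0]$ and all $(i,b)$,
\[
\EE\big[\exp\{\|e_{i,b}\|^2/(h\sigma^2)\}\mid\cF_{i,b-1}\big]\le\exp(1)\quad\text{a.s.}
\]
For $\sigma=0$, this means that $E=0$.
\end{itemize}
\end{assum}

\begin{remark}
The matrix $A$ may be random and may depend on past noise. The matrix $E$ contains both the volatility innovation and the estimation error. By Jensen's inequality, (ii) holds if each entry $\zeta$ of $e_{i,b}$ satisfies $\EE[\exp(\zeta^2/\sigma^2)\mid\cF_{i,b-1}]\le\exp(1)$. Dependence inside a window is unrestricted. This is appropriate because multi-step innovations from a common forecast origin are usually correlated.
\end{remark}

Our first result involves no probability model. Let
\[
\bar\eps^{\,2}=\frac1N\sum_{r=0}^{N-1}\eps_r^2 .
\]

\begin{thm}\label{thm:path}
For every real matrix $\hS$, B-SIP with $\lambda_0=0$ satisfies
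\[
\|\tS-\hS\|_F^2\le2\sum_{i=1}^D\alpha_{i,K+1}+2\sum_{b=1}^K\beta_{D+1,b}.
\]
Moreover, for every sequence $\eps$ such that $\hS\in\cA(\eps)$,
\[
\frac1{Dn}\|\tS-\hS\|_F^2\le136\,\bar\eps^{\,2}.
\]
\end{thm}

The left side of the last inequality is the realized out-of-sample error. On every data set, it is bounded by a multiple of the average in-sample error of the best approximations of ranks $0,\dots,N-1$. The horizon enters only through the number of ranks that are averaged.

The main result concerns the conditional expectation. Define
\[
\psi_t=\min_{0\le r<t}\Big(\eps_r^2+\frac{\sigma^2r}{t}\Big),\qquad \Psi=\frac1N\sum_{t=1}^N\psi_t .
\]

\begin{thm}\label{thm:main}
Let $D$, $K$, $h$, the sequence $\eps$, and $\sigma\in[0,\eps_0]$ be arbitrary.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:main}, B-SIP with $\lambda_0=1152\,\sigma^2(n+hD)$ satisfies
\[
\mathcal R(\tS)\le C\,\Psi .
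\]
\item[(ii)] For every rolling forecast, possibly randomized,
\[
\sup\mathcal R(\tS)\ge\frac{\Psi}{256\pi^2},
\]
where the supremum is over the models satisfying Assumption \ref{as:main}. This remains true if $A$ is deterministic, $\hS=\Sigma$ has positive entries, and the forecaster also observes all past prices.
\end{itemize}
\end{thm}

Theorem \ref{thm:main} identifies the minimax risk with no logarithmic gap. Inside $\psi_t$, the term $\sigma^2r/t$ is the cost of estimating $r$ loadings from $t$ noisy observations. The restriction $r<t$ reflects that a factor cannot be used before it has appeared. This restriction persists without noise, in which case $\Psi=\bar\eps^{\,2}$. Hence Theorem \ref{thm:path} is also optimal up to its constant, and sampling prices more frequently cannot remove this part of the error. Days and windows play symmetric roles, and the horizon reduces only the number of windows.

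The numerical constants have not been optimized. The threshold can instead be selected from the data when an upper bound on the volatility is known.

\begin{cor}\label{cor:adapt}
Suppose that Assumption \ref{as:main} holds and that $\|A\|_{\max}\le\eps_0$. Run B-SIP with the thresholds of Theorem \ref{thm:main} for the noise levels $2^{-l}\eps_0$, $0\le l\le\lceil\log_4N\rceil$, and clip the forecasts entrywise to $[-\eps_0,\eps_0]$. In each window, average them with weights proportional to $\exp\{-T_l/(32h\eps_0^2)\}$, where $T_l$ is the sum of squared errors of forecast $l$ against the earlier entries of $\hS$. The resulting forecast uses neither $\sigma$ nor $(\eps_r)_{r\ge1}$, and its risk is at most $C\Psi$.
\end{cor}

\begin{remark}
Bias in the volatility estimator is covered as well. Suppose that the conditional expectation $A^\circ$ of $\Sigma$ lies in $\cA(\eps)$ and that $\|A-A^\circ\|_{\max}\le\rho$. Then $A\in\cA((\eps_r+\rho)_{r\ge0})$, so the risk for the target $A^\circ$ is at most $C(\Psi+\rho^2)$.
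\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Exact rank.}
Let $A$ have rank at most $r\le N$ and entries bounded by $M\ge\sigma$. Taking $\eps_k=M$ for $k<r$ and $\eps_k=0$ otherwise gives
\[
\Psi=\frac rN\Big(M^2+\sigma^2\sum_{t=r+1}^N\frac1t\Big)\asymp r\Big(\frac hn+\frac1D\Big)\Big(M^2+\sigma^2\log\frac Nr\Big).
\]
For $r\ge N$ we have $\Psi=M^2$. The matrices used in the lower bound have entries bounded by $\eps_0$, so these are the minimax rates for this class. For fixed $M$, the risk can tend to zero if and only if $r=o(D)$ and $h=o(n/r)$.

\paragraph{The rest of the day.}
A horizon that is a fixed fraction of the day is thus too long. Pervasiveness and incoherence of the whole matrix do not make the afternoon predictable. Let row $i$ of $A$ equal $1$ in the first half of the day and $q_i\in\{1,2\}$ in the second half, with $q_1,\dots,q_{D-1}$ alternating. For large $D$, both nonzero singular values are of order $\sqrt{Dn}$, and the singular vectors are incoherent. Yet the data available at midday on day $D$ do not depend on $q_D$. The full rank of $A_{11}$, which \citet{CK} use in their equation (2.4), is therefore a separate requirement for their result.

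\paragraph{Polynomial decay.}
Let $\eps_r=(r+1)^{-\nu}$ and $\sigma\le1$. Then $\psi_t\asymp t^{-2\nu}+(\sigma^2/t)^{2\nu/(2\nu+1)}$. Hence, with constants depending on $\nu$,
\[
\Psi\asymp\Big(\frac{\sigma^2}{N}\Big)^{\frac{2\nu}{2\nu+1}}+
\begin{cases}
N^{-2\nu},&0<\nu<1/2,\\
N^{-1}\log(1+N),&\nu=1/2,\\
N^{-1},&\nu>1/2.
\end{cases}
\]
Bounded, uniformly $\nu$-H\"older paths with $\nu\le1$ have this profile up to a constant, by piecewise constant approximation. For rough paths ($\nu<1/2$) with $\sigma=0$ and $D\ge K$, the rate is $(h/n)^{2\nu}$. This is the order guaranteed by carrying the last observation forward. B-SIP attains it even after an unknown permutation of the intraday times has destroyed all continuity.

\paragraph{A bound in terms of singular values.}
Suppose that the squared entries of all left and right singular vectors of $\hS$ are at most $\mu/D$ and $\mu/n$, respectively. Truncating the singular value decomposition shows that we may take $\eps_r^2=\mu\sum_{k>r}s_k^2(\hS)/(Dn)$. Theorem \ref{thm:path} becomes
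\[
\|\tS-\hS\|_F^2\le136\,\mu\sum_{k}s_k^2(\hS)\min(1,k/N).
\]
Up to the constant, at most a fraction $k/N$ of the $k$th principal component is lost in forecasting.

\paragraph{The role of the penalty.}
SIP itself has no bound of the kind in Theorem \ref{thm:path}. Let $D,K\ge2$ and $0<\delta<1$. Set the entries of the first window to $\delta^2$ on days $i<D$ and to $\delta$ on day $D$. Set all other entries to $1$. This positive matrix is within $\delta$ of a rank-one matrix in every entry. The rank-one SIP forecast of the second window on day $D$ equals $1/\delta$ in each coordinate, so its error diverges as the approximation improves.

\section{Conclusion}\label{sec:conclusion}

We have determined how well intraday volatility can be forecast when approximate low rank is its only structure. The answer is an average of bias--variance trade-offs over the sample sizes $1,\dots,\min(D,n/h)$, and it is attained by a ridge version of SIP whose penalty is set by two leverages.

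The guarantees concern the average over days and windows, since any single window may be the one in which a new factor arrives. The noise term in the lower bound uses errors that are perfectly correlated inside a window. We do not claim that this term is sharp for $h>1$ if the errors are known to be independent. The results are theoretical, and the performance of B-SIP on market data remains to be studied.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Related Lemmas}

We repeatedly use the variational formula for ridge regression,
\begin{equation}\label{eq:var}
\lambda\ell_\lambda(Z\mid X)=\min_W\big\{\|Z-XW\|_F^2+\lambda\|W\|_F^2\big\},
\end{equation}
whose minimizer is $W=(X^\top X+\lambda I)^{-1}X^\top Z$. It shows that $\lambda\ell_\lambda$ is nondecreasing in $\lambda$, and that deleting columns of $X$ cannot decrease $\ell_\lambda$. By its definition, $\ell_\lambda$ is continuous and nonincreasing in $\lambda$, and $\ell_\kappa=1$ when $\kappa=\kappa(Z\mid X)>0$. The two monotonicity properties give
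\begin{equation}\label{eq:sandwich}
\min(\lambda,\kappa)\le\lambda\ell_\lambda(Z\mid X)\le\max(\lambda,\kappa)\qquad(\lambda>0).
\end{equation}
This also holds when $\kappa=0$, because then $\ell_\lambda\le1$ for every $\lambda$.

The first lemma is the central step. Part (i) is the update for online ridge regression \citep{AW,ZK}, applied in both directions. Part (ii) converts it into a statement that allows the penalty to change with every forecast.

\begin{lem}\label{lem:step}~
\begin{itemize}
\item[(i)] Take any matrix partitioned as in \eqref{eq:corner} and any $\lambda>0$. Put $d_\lambda=y-f_\lambda(X,Z,x)$ and $B=B_\lambda(Z\mid X)$. Then
\begin{align}
\lambda\ell_\lambda\bigg(\binom{x}{y}\,\bigg|\,\binom{X^\top}{Z^\top}\bigg)&=\lambda\ell_\lambda(x\mid X^\top)+d_\lambda^\top(I+B)^{-1}d_\lambda,\label{eq:row}\\
\lambda\ell_\lambda\bigg(\binom{Z}{y^\top}\,\bigg|\,\binom{X}{x^\top}\bigg)&=\lambda\ell_\lambda(Z\mid X)+\frac{\|d_\lambda\|^2}{1+\ell_\lambda(x\mid X^\top)}.\label{eq:col}
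\end{align}
\item[(ii)] The scale $\alpha_{i,b}$ is nondecreasing in $b$, and $\beta_{i,b}$ is nondecreasing in $i$. Whenever Step 2 is used,
\[
\|y_{i,b}-\ty_{i,b}\|^2\le
\begin{cases}
2(\alpha_{i,b+1}-\alpha_{i,b})&\text{if }\alpha_{i,b}\ge\beta_{i,b},\\
2(\beta_{i+1,b}-\beta_{i,b})&\text{if }\alpha_{i,b}<\beta_{i,b}.
\end{cases}
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $G$ be a positive definite $2\times2$ block matrix with Schur complement $S=G_{22}-G_{21}G_{11}^{-1}G_{12}$. Then
\[
\binom uv^{\!\top}G^{-1}\binom uv=u^\top G_{11}^{-1}u+(v-G_{21}G_{11}^{-1}u)^\top S^{-1}(v-G_{21}G_{11}^{-1}u).
\]
For \eqref{eq:row}, take $G=[X\ Z]^\top[X\ Z]+\lambda I$ and $(u,v)=(x,y)$. Since $I-X(X^\top X+\lambda I)^{-1}X^\top=\lambda(XX^\top+\lambda I)^{-1}$, we have $S=\lambda(I+B)$. The residual $v-G_{21}G_{11}^{-1}u$ is $d_\lambda$.

For \eqref{eq:col}, take $G=\binom{X}{x^\top}\binom{X}{x^\top}^\top+\lambda I$, for which $S=\lambda\{1+\ell_\lambda(x\mid X^\top)\}$. Apply the formula to each column of $\binom{Z}{y^\top}$ and add. The residuals are the entries of $y^\top-x^\top X^\top(XX^\top+\lambda I)^{-1}Z=d_\lambda^\top$.

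(ii) By (i), neither leverage decreases when $y$ is appended, so neither scale decreases. Let $\lambda>\lambda_{i,b}$. Then $\|B\|\le\tr B\le1$ and $\ell_\lambda(x\mid X^\top)\le1$. Combining \eqref{eq:sandwich} with \eqref{eq:row} and \eqref{eq:col}, we obtain
\[
\max(\lambda,\alpha_{i,b+1})\ge\alpha_{i,b}+\tfrac12\|d_\lambda\|^2,\qquad
\max(\lambda,\beta_{i+1,b})\ge\beta_{i,b}+\tfrac12\|d_\lambda\|^2 .
\]
Let $\lambda\downarrow\lambda_{i,b}$, so that $d_\lambda\to y_{i,b}-\ty_{i,b}$. If $\lambda_{i,b}=\alpha_{i,b}$, the first maximum tends to $\alpha_{i,b+1}$. If $\lambda_{i,b}=\beta_{i,b}$, the second tends to $\beta_{i+1,b}$.
\end{proof}

The next lemma bounds a sum of scales. Counting large residuals by a determinant is a known device; see \citet{DPW} and the elliptical potential count used by \citet{Iw}. We need a version for blocks in which the summation loses no logarithm. Write
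\[
L_\lambda(Z)=\lambda\log\det(I+ZZ^\top/\lambda)=\lambda\sum_k\log\{1+s_k^2(Z)/\lambda\}.
\]

\begin{lem}\label{lem:sum}
Let $Z=[Z_1\ \cdots\ Z_p]$ and $Z_{<l}=[Z_1\ \cdots\ Z_{l-1}]$.
\begin{itemize}
\item[(i)] For every $\lambda>0$,
\[
\lambda\log2\sum_{l=1}^p\min\{1,\ell_\lambda(Z_l\mid Z_{<l})\}\le L_\lambda(Z)\le\int_0^1\min_{r\ge0}\Big\{\sum_{k>r}s_k^2(Z)+\frac{\lambda r}{u}\Big\}du .
\]
\item[(ii)] Let $\tau_0\ge\tau_1\ge\cdots\ge0$ and $\delta\ge0$. Suppose that for each $r\ge0$ there is a matrix $[F_1\ \cdots\ F_p]$ of rank at most $r$ with $\max_l\|Z_l-F_l\|_F^2\le\tau_r+\delta$. Then
\[
\sum_{l=1}^p\big(\kappa(Z_l\mid Z_{<l})-3\delta\big)_+\le34\sum_{r=0}^{p-1}\tau_r .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The matrix determinant lemma gives
\[
\det(I+ZZ^\top/\lambda)=\prod_l\det\{I+B_\lambda(Z_l\mid Z_{<l})\}.
\]
For positive semidefinite $B$, we have $\det(I+B)\ge1+\tr B\ge2^{\min(1,\tr B)}$. This proves the first inequality. The second follows by summing, over the singular values, the bound
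\[
\lambda\log(1+s^2/\lambda)=\int_0^1\frac{\lambda s^2}{\lambda+us^2}\,du\le\int_0^1\min(s^2,\lambda/u)\,du .
\]

(ii) Order the scales as $\kappa_{(1)}\ge\cdots\ge\kappa_{(p)}$, and fix $q$ with $\lambda:=\kappa_{(q)}>0$. Let $Z'$ consist of $q$ blocks with the largest scales, kept in their original order. Each of them has $\ell_\lambda(Z_l\mid Z_{<l})\ge1$, and deleting the other blocks cannot decrease this leverage. By the Eckart--Young theorem, $\sum_{k>r}s_k^2(Z')\le q(\tau_r+\delta)$.

Put $c=(\log2)/4$ and apply (i) to $Z'$ with $r=\lfloor cq\sqrt u\rfloor$. Since $\int_0^1\lfloor cq\sqrt u\rfloor u^{-1}du\le2cq$,
\[
4cq\lambda\le q\delta+q\int_0^1\tau_{\lfloor cq\sqrt u\rfloor}\,du+2cq\lambda .
\]
As $1/(2c)<3$, it follows that
\[
(\kappa_{(q)}-3\delta)_+\le\frac1{2c}\int_0^1\tau_{\lfloor cq\sqrt u\rfloor}\,du .
\]
This is also true when $\kappa_{(q)}=0$. Because $\tau$ is nonincreasing and $c\sqrt u\le1$,
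\[
\sum_{q=1}^p\tau_{\lfloor cq\sqrt u\rfloor}\le\int_0^p\tau_{\lfloor cv\sqrt u\rfloor}\,dv\le\frac1{c\sqrt u}\sum_{r=0}^{p-1}\tau_r .
\]
Integrating over $u$ proves the claim with the constant $c^{-2}<34$.
\end{proof}

The last lemma controls the noise. Let $E_b$ be the $D\times h$ block of $E$ in window $b$, and put
\[
\eta=\max\Big\{\|E\|^2,\ \max_b\|E_b\|_F^2\Big\},\qquad \xi=6\eta\,\one\{6\eta>\lambda_0\},\qquad Q=D+K .
\]

\begin{lem}\label{lem:noise}
Suppose that Assumption \ref{as:main}(ii) holds with $\sigma>0$, and let $\lambda_0=1152\,h\sigma^2Q$. For every $\cF_{i,b-1}$-measurable vector $g$,
\begin{equation}\label{eq:mgf}
\EE[\exp(g^\top e_{i,b})\mid\cF_{i,b-1}]\le\exp(h\sigma^2\|g\|^2).
\end{equation}
Moreover, $Q\,\EE\xi\le2\lambda_0$ and $\EE\eta\le\lambda_0$.
\end{lem}

\begin{proof}
Rescale so that $h\sigma^2=1$. Let $\zeta$ be centered with $\EE\exp(\zeta^2)\le\exp(1)$. Then $\EE\exp(t\zeta)\le\exp(t^2)$. For $|t|\le1$ this follows from $\exp(v)\le v+\exp(v^2)$ and Jensen's inequality. For $|t|>1$ it follows from $t\zeta\le(t^2+\zeta^2)/2$ and Jensen's inequality. Taking $\zeta=g^\top e_{i,b}/\|g\|$ conditionally gives \eqref{eq:mgf}.

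Fix a unit vector $u\in\mathbb R^D$. Put $S_{i,b}=\sum_{l\le i}u_le_{l,b}$ and $\theta_i=(8+8\sum_{l\le i}u_l^2)^{-1}$. Then $\theta_i\le1/8$, $\theta_D=1/16$, and $\theta_i+8u_i^2\theta_i^2\le\theta_{i-1}$. Expand the square and separate the linear and quadratic terms by the Cauchy--Schwarz inequality. This yields
\begin{align*}
\EE[\exp(\theta_i\|S_{i,b}\|^2)\mid\cF_{i,b-1}]&\le\exp\{(\theta_i+8u_i^2\theta_i^2)\|S_{i-1,b}\|^2+\theta_iu_i^2\}\\
&\le\exp(\theta_{i-1}\|S_{i-1,b}\|^2+u_i^2/8).
\end{align*}
Apply this bound to $\prod_b\exp(\theta_D\|S_{D,b}\|^2)$, one window at a time, in reverse time order. At each step the other factors are $\cF_{i,b-1}$-measurable. We obtain $\EE\exp(\|E^\top u\|^2/16)\le\exp(K/8)$.

The unit sphere has a $1/2$-net of at most $5^D$ points, and $\|E\|$ is at most twice the maximum of $\|E^\top u\|$ over this net. Also, $\EE\exp(\|E_b\|_F^2)\le\exp(D)$ for each $b$. Markov's inequality and a union bound give
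\[
\PP\{\eta>64(2Q+t)\}\le2\exp(-t)\qquad(t\ge0).
\]
Hence $\PP(6\eta>\lambda_0+384t)\le2\exp(-Q-t)$, and
\[
\EE\xi\le2(\lambda_0+384)\exp(-Q)\le4\lambda_0\exp(-Q)\le2\lambda_0/Q .
\]
The bound on $\EE\eta$ follows from $6\eta\le\lambda_0+\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}

Sum the inequality of Lemma \ref{lem:step}(ii) over $(i,b)$. All increments are nonnegative. Those of $\alpha$ telescope along rows and those of $\beta$ telescope down windows, which proves the first claim.

Now let $\hS\in\cA(\eps)$, and apply Lemma \ref{lem:sum}(ii) twice with $\delta=0$. For the $D$ columns of $\hS^\top$ take $\tau_r=n\eps_r^2$. For the $K$ windows of $\hS$ take $\tau_r=Dh\eps_r^2$. Then
\[
\frac1{Dn}\|\tS-\hS\|_F^2\le\frac{68}{D}\sum_{r<D}\eps_r^2+\frac{68}K\sum_{r<K}\eps_r^2\le136\,\bar\eps^{\,2},
\]
because the averages of a nonincreasing sequence are nonincreasing. \qed

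\subsection{Proof of Theorem \ref{thm:main}(i)}

The case $\sigma=0$ is Theorem \ref{thm:path}, so assume $\sigma>0$. We write $\ell$ and $L$ for $\ell_{\lambda_0}$ and $L_{\lambda_0}$. Since $\psi_t\ge\eps_{t-1}^2$, we have $\sigma^2/N\le\eps_0^2/N\le\bar\eps^{\,2}\le\Psi$. Since $n+hD\le2Dn/N$,
\begin{equation}\label{eq:lam}
\lambda_0\le C\sigma^2Dn/N\le CDn\Psi .
\end{equation}
Lemma \ref{lem:sum}(i) and the bound $\sum_{k>r}s_k^2(A)\le Dn\eps_r^2$ give, almost surely,
\begin{equation}\label{eq:LA}
L(A)\le CDn\int_0^1\min_{r\ge0}\Big(\eps_r^2+\frac{\sigma^2r}{Nu}\Big)du\le CDn\Psi .
\end{equation}
Indeed, the integrand is at most $\psi_1=\eps_0^2$ when $Nu\le1$. It is at most $2\psi_t$ when $t-1<Nu\le t$ with $t\ge2$.

\medskip\noindent\emph{Windows that use Step 2.}
Both the choice of step and the forecast are $\cF_{i,b-1}$-measurable, and $e_{i,b}$ is conditionally centered. The expected squared error against $a_{i,b}$ on these windows is therefore at most that against $y_{i,b}$. In each such window, the scale whose increment appears in Lemma \ref{lem:step}(ii) is already at least $\lambda_0$. Telescoping gives
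\begin{align*}
\sum_{\text{Step 2}}\|\ty_{i,b}-y_{i,b}\|^2&\le2\sum_i(\alpha_{i,K+1}-\lambda_0)_++2\sum_b(\beta_{D+1,b}-\lambda_0)_+\\
&\le2\sum_i(\alpha_{i,K+1}-6\eta)_++2\sum_b(\beta_{D+1,b}-6\eta)_++2Q\xi .
\end{align*}
Every row and every window of $E$ has squared Frobenius norm at most $\eta$. Using the low-rank approximations of $A$, we can apply Lemma \ref{lem:sum}(ii) to $\hS$ with $\delta=2\eta$, taking $\tau_r=2n\eps_r^2$ for rows and $\tau_r=2Dh\eps_r^2$ for windows. By Lemma \ref{lem:noise} and \eqref{eq:lam},
\begin{equation}\label{eq:part1}
\EE\sum_{\text{Step 2}}\|\ty_{i,b}-a_{i,b}\|^2\le272\,Dn\,\bar\eps^{\,2}+4\lambda_0\le CDn\Psi .
\end{equation}

\medskip\noindent\emph{Windows that use Step 3.}
On day $i$, these windows belong to the set $\mathcal B_i=\{b:\beta_{i,b}<\lambda_0\}$, which is $\cF_{i,0}$-measurable. Let $\tH_i=P_iH_i$. Let $W_{i,b}$ be the minimizer in \eqref{eq:var} for the response $P_iZ$, the design $P_iX$, and the penalty $\lambda_0$. It is also $\cF_{i,0}$-measurable. Since $P_i$ is a contraction, \eqref{eq:var} gives
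\begin{equation}\label{eq:W}
\|W_{i,b}\|_F^2\le\ell(P_iZ\mid P_iX)\le\ell(Z\mid X)\le1\qquad(b\in\mathcal B_i).
\end{equation}
Let $a_{i,<b}$ and $e_{i,<b}$ stack the first $b-1$ windows of day $i$. When Step 3 is used,
\[
\ty_{i,b}-a_{i,b}=d_{i,b}+W_{i,b}^\top e_{i,<b},\qquad d_{i,b}:=W_{i,b}^\top a_{i,<b}-a_{i,b}.
\]
We bound the two terms separately, summing over all $b\in\mathcal B_i$.

For the first term, let $a_i^\top$ be row $i$ of $A$, and let $A_{<i}$ consist of the earlier rows. Apply \eqref{eq:row}, window by window, to the matrix obtained by placing $a_i^\top$ below $\tH_i$. By \eqref{eq:W},
\[
\sum_{b\in\mathcal B_i}\|d_{i,b}\|^2\le2\lambda_0\,\ell(a_i\mid\tH_i^\top)\le4\lambda_0\,\ell(a_i\mid H_i^\top).
\]
The second inequality holds because the discarded squared singular values are at most $\lambda_0$, so that $H_i^\top H_i+\lambda_0I\preceq2(\tH_i^\top\tH_i+\lambda_0I)$. Spectral control of the discarded directions is familiar from online principal component analysis \citep{KL}. For every vector $w$,
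\[
\|a_i-H_i^\top w\|^2\le2\|a_i-A_{<i}^\top w\|^2+2\eta\|w\|^2 .
\]
Hence \eqref{eq:var} gives $\ell(a_i\mid H_i^\top)\le2(1+\eta/\lambda_0)\,\ell(a_i\mid A_{<i}^\top)$. Next, by \eqref{eq:sandwich} and Lemma \ref{lem:sum},
\begin{align*}
\sum_i\lambda_0\,\ell(a_i\mid A_{<i}^\top)&\le\sum_i\lambda_0\min\{1,\ell(a_i\mid A_{<i}^\top)\}+\sum_i\kappa(a_i\mid A_{<i}^\top)\\
&\le\frac{L(A)}{\log2}+34\,Dn\,\bar\eps^{\,2}.
\end{align*}
By \eqref{eq:LA}, the right side is at most $CDn\Psi$ almost surely. Since $\EE\eta\le\lambda_0$,
\begin{equation}\label{eq:part2}
\EE\sum_i\sum_{b\in\mathcal B_i}\|d_{i,b}\|^2\le CDn\Psi .
\end{equation}

For the second term, the vectors $e_{i,1},\dots,e_{i,K}$ are martingale differences with $\EE[\|e_{i,b}\|^2\mid\cF_{i,0}]\le h\sigma^2$. Their orthogonality, \eqref{eq:W}, and Lemma \ref{lem:sum}(i) give
\[
\EE\Big[\sum_{b\in\mathcal B_i}\|W_{i,b}^\top e_{i,<b}\|^2\,\Big|\,\cF_{i,0}\Big]\le h\sigma^2\sum_{b\in\mathcal B_i}\|W_{i,b}\|_F^2\le\frac{h\sigma^2}{\lambda_0\log2}\,L(\tH_i).
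\]
We claim that $L(\tH_i)\le4L(A)+Q\xi$. Suppose first that $6\eta\le\lambda_0$. Each retained singular value satisfies
\[
s_k(H_i)\le s_k(A)+\sqrt\eta\le s_k(A)+s_k(H_i)/2 .
\]
So $s_k(\tH_i)\le2s_k(A)$ for all $k$, and $L(\tH_i)\le4L(A)$. Suppose next that $6\eta>\lambda_0$. We use $\hS\hS^\top\preceq2AA^\top+2EE^\top$, together with $\log\det(G+S)\le\log\det G+\tr S$ for $G\succeq I$ and $S\succeq0$. This gives
\[
L(\tH_i)\le L(\hS)\le2L(A)+2\|E\|_F^2\le2L(A)+2K\eta\le2L(A)+Q\xi ,
\]
and the claim follows. Since $Dh\sigma^2\le\lambda_0$, we conclude from \eqref{eq:lam}, \eqref{eq:LA}, and Lemma \ref{lem:noise} that
\begin{equation}\label{eq:part3}
\EE\sum_i\sum_{b\in\mathcal B_i}\|W_{i,b}^\top e_{i,<b}\|^2\le CDn\Psi .
\end{equation}
Combining \eqref{eq:part1}, \eqref{eq:part2}, and \eqref{eq:part3} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

\noindent\emph{Allocation of factors.}
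For integers $k\ge0$ and $j\ge1$, put $m_{k,0}=\eps_k^2$ and $m_{k,j}=\min(\eps_k^2,\sigma^2/j)$. This array is nonincreasing in both indices. Its $N$ largest values $m_{(1)}\ge\cdots\ge m_{(N)}$ are therefore carried by a set $\mathcal I$ of $N$ pairs that is closed under decreasing either index. We claim that
\begin{equation}\label{eq:alloc}
\psi_t\le2m_{(t)}\qquad(t\le N).
\end{equation}
Take any $m>m_{(t)}$. Let $r$ be the number of indices $k$ with $\eps_k^2\ge m$, and let $J=\lfloor\sigma^2/m\rfloor+1$. Every pair with $k<r$ and $j<J$ has $m_{k,j}\ge m$, so $rJ<t$. Hence $r<t$, $\sigma^2r/t\le m$, and $\eps_r^2<m$. Letting $m\downarrow m_{(t)}$ proves \eqref{eq:alloc}.

List $\mathcal I$ in lexicographic order as $(k_1,j_1),\dots,(k_N,j_N)$. The pairs with $k=0$ come first, and exactly $j_t$ indices $s<t$ have $k_s=k_t$.

\medskip\noindent\emph{The case $N=K$.}
Let $v_{i,k}$ and $w_{i,t}$ be independent with density $2\sin^2(\pi v)$ on $[0,1]$. This density has mean $1/2$ and Fisher information for location equal to $4\pi^2$. Define
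\begin{equation}\label{eq:prior}
a_{i,t}=\frac14\big(\eps_0+\eps_0v_{i,0}+\eps_{k_t}v_{i,k_t}\one\{k_t\ge1\}\big)\one_h,\qquad e_{i,t}=\frac\sigma4\Big(w_{i,t}-\frac12\Big)\one_h ,
\end{equation}
where $\one_h$ is the vector of $h$ ones. Let $\hS=\Sigma=A+E$. Its entries are at least $\eps_0/8$, and $\|A\|_{\max}\le\eps_0$. For $r\ge1$, deleting the terms with $k_t\ge r$ leaves a matrix of rank at most $r$ and changes no entry by more than $\eps_r$. For each fixed value of the array $v$, the matrix $A$ is thus deterministic and Assumption \ref{as:main} holds. The maximal risk is at least the average risk over $v$.

Fix $(i,t)$ and reveal to the forecaster all of $v$ except $v_{i,k_t}$. Predicting a coordinate of $a_{i,t}$ is then equivalent to estimating $\theta=\eps_{k_t}v_{i,k_t}/4$. The earlier entries depend on $\theta$ only through $j_t$ independent observations of the form $\theta+\sigma(w-1/2)/4$.

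The van Trees inequality \citep{GL} bounds the Bayes squared error below by the reciprocal of the sum of the Fisher informations of the prior and of the observations. It applies because both densities are continuously differentiable on $\mathbb R$, compactly supported, and of finite Fisher information. When $m_{k_t,j_t}>0$, the error is consequently at least
\[
\Big(\frac{64\pi^2}{\eps_{k_t}^2}+\frac{64\pi^2j_t}{\sigma^2}\Big)^{-1}\ge\frac{m_{k_t,j_t}}{128\pi^2},
\]
with the second summand omitted if $j_t=0$. When $m_{k_t,j_t}=0$, the final bound is trivial. Averaging over $(i,t)$ and using \eqref{eq:alloc} gives $\Psi/(256\pi^2)$.

\medskip\noindent\emph{The case $N=D$.}
Exchange the roles of days and windows. That is, define $a_{t,b}$ and $e_{t,b}$ by the right sides of \eqref{eq:prior} with $i$ replaced by $b$. The rank and positivity checks are unchanged. Before window $b$ of day $t$, the variable $v_{b,k_t}$ has entered exactly $j_t$ earlier windows, so the same calculation applies.

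\medskip
Finally, take the volatility to be constant on each interval $((j-1)/n,j/n]$. Generate prices with no drift or jumps, and with a Brownian motion and microstructure noise that are independent of $(v,w)$. Past prices are then a randomized function of the past entries of $\Sigma$, so they cannot lower the Bayes risk. \qed

\subsection{Proof of Corollary \ref{cor:adapt}}

Let $\sigma'$ be the smallest grid value that is at least $\sigma$. Then $\sigma'^2\le4\sigma^2+\eps_0^2/N$, so the value of $\Psi$ at $\sigma'$ is at most $4\Psi+\eps_0^2/N\le5\Psi$. Assumption \ref{as:main} holds with $\sigma'$, and clipping cannot increase the error. By Theorem \ref{thm:main}(i), one of the candidates therefore has risk at most $C\Psi$.

The rest is the usual argument for exponential weights \citep{CL}. Put $\gamma=1/(32h\eps_0^2)$. In a given window with $y=a+e$, let $g_l$ be the candidate forecasts and $\bar g$ their weighted mean. Set $d_l=g_l-\bar g$ and $z_l=2\gamma(a-\bar g)^\top d_l$. Both $\|a-\bar g\|^2$ and $\|d_l\|^2$ are at most $4h\eps_0^2$, so $|z_l|\le1/4$ and $z_l^2\le\gamma\|d_l\|^2/2$. By \eqref{eq:mgf}, conditionally on the past,
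\[
\EE\exp\{\gamma(\|y-\bar g\|^2-\|y-g_l\|^2)\}\le\exp\big(z_l-\tfrac78\gamma\|d_l\|^2\big)\le\exp(z_l-z_l^2)\le1+z_l .
\]
The weighted mean of the $z_l$ is zero. Thus, if $\bar T$ denotes the cumulative squared error of $\bar g$ against $\hS$, the process $\sum_l\exp\{\gamma(\bar T-T_l)\}$ is a supermartingale. It starts at the number of candidates, which is at most $N$. Jensen's inequality gives $\EE(\bar T-T_l)\le\gamma^{-1}\log N$ at the final time, for every $l$.

Since the noise is conditionally centered, $\EE(\bar T-T_l)/(Dn)$ is the difference between the two risks. It is at most $32\eps_0^2\log N/(DK)\le32\eps_0^2/N\le32\Psi$. \qed

\end{document}
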